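# Excess Risk of Subsampled SimpleMKKM: The Sharp Exponent of a Uniform Eigenvalue Gap Is 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple kernel clustering can be scaled to $n$ points by learning the kernel weights on $r$ of them. Liang et al. (2023) analyze this strategy for SimpleMKKM under an eigenvalue gap and recommend $r=\Theta(\sqrt n)$, although their bound on the expected excess risk decays only as $r^{-1/2}$. We determine how far this bound can be improved. Fix the number $k$ of clusters and the number $m\ge2$ of kernels, and suppose that the integral operator of every weighted kernel has its first $k$ eigenvalue gaps at least $\Delta$. For all small $\Delta$ and large $r$, we construct an example whose expected excess risk, even with optimal centroids, is at least of order

$$\psi=\min\{r^{-1/4},\ (r\Delta)^{-1/2},\ r^{-1}\Delta^{-5/3}\}.$$

We prove the upper bound $\mathcal O(n^{-1/2}+\psi)$ when $r\gtrsim\Delta^{-2}\log(e/\Delta)$, and for all $r$ when the optimal objective value is bounded away from zero. Hence the worst-case risk of the algorithm is $\mathcal O(n^{-1/2})$ exactly when $r=\Omega(\sqrt n\,\Delta^{-5/3})$. The exponent comes from a new inequality for avoided crossings of eigenvalues. If the gap is assumed only at the optimal weights, the exponent is at least $2$.

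## 1. Introduction

Multiple kernel clustering (MKC) learns a combination of base kernels together with a partition of the data (Zhao et al., 2009; Huang et al., 2012). SimpleMKKM (Liu, 2022) chooses the kernel weights that minimize the sum of the $k$ largest eigenvalues of the combined kernel matrix. Its cost is cubic in the sample size $n$. Liang et al. (2023) therefore learn the weights on $r$ random points, and then run Nyström kernel $k$-means on all $n$ points.

Their analysis assumes an eigenvalue gap for every choice of the weights. For fixed $k$, their Theorem 6.1 bounds the expected excess risk by $\widetilde{\mathcal O}(r^{-1/2})$. Their Theorem 6.2 gives $\widetilde{\mathcal O}(r^{-1}+n^{-1/2}+\varepsilon)$ when $r\ge\log(2/\delta)/(\varepsilon-\log(1+\varepsilon))$, where $\delta$ is a failure probability. They take $\varepsilon=n^{-1/2}$ and conclude that $r=\Theta(\sqrt n)$ suffices. However, $\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$, so this choice requires $r>n$. The recommendation is therefore unproved. The role of the gap, which their bounds treat as a constant, is also left open.

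We settle both points for fixed $k$ and $m$, with the gap assumption placed on the integral operators. Our contributions are as follows.

1. We construct examples on $k+15$ points that force expected excess risk $\Omega(\psi)$. In particular, the rate $r^{-1/2}$ persists until $r\approx\Delta^{-7/3}$, well after the leading eigenspace becomes stable at $r\approx\Delta^{-2}$.
2. We prove a matching upper bound on the cost of learning the weights, when $r\gtrsim\Delta^{-2}\log(e/\Delta)$ or the optimal objective value is bounded below. The subset size needed for the rate $n^{-1/2}$ is therefore $\Theta(\sqrt n\,\Delta^{-5/3})$. For a constant gap, this justifies the recommendation of Liang et al.
3. We show that the gaps at weights other than the optimal ones affect the risk. Without them, the exponent rises from $5/3$ to at least $2$.

Section 2 gives the setting and Section 3 discusses earlier work. Section 4 contains the theorems, Section 5 the example, and Section 6 the tools for the upper bound. Section 7 concludes. All proofs are in the appendix.

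## 2. Preliminaries

### 2.1. Notations and General Assumptions

**Mathematical notations.** The integers $k\ge1$ and $m\ge2$ are fixed. Unless stated otherwise, constants, including those hidden in $\lesssim$, $\asymp$, $\mathcal O$ and $\Omega$, depend only on $k$ and $m$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\Sigma$ for the probability simplex in $\mathbb R^m$. For a compact self-adjoint operator $M$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be its max–min eigenvalues, and put

$$\Phi_j(M)=\sum_{i\le j}\lambda_i(M),\qquad \Phi=\Phi_k,\qquad \operatorname{gap}(M)=\lambda_k(M)-\lambda_{k+1}(M).$$

**General assumptions.** A *model* consists of a probability space $(\mathcal X,\rho)$ and kernels $K_p(x,x')=\langle\phi_p(x),\phi_p(x')\rangle$ with $K_p(x,x)\le1$, for $p\le m$. Each $\phi_p$ is a measurable map into a separable real Hilbert space $\mathcal H_p$, which we may take to be infinite-dimensional. The points $x_1,\dots,x_n$ are i.i.d. from $\rho$. By exchangeability, the random subset may be taken to be $x_1,\dots,x_r$.

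### 2.2. SimpleMKKM and Its Large-Scale Extension

Let $\phi=(\phi_1,\dots,\phi_m)$. For $v\in\mathbb R^m$, let $A_v$ be the operator on $\bigoplus_p\mathcal H_p$ that multiplies the $p$-th component by $v_p$. Then $A_\alpha\phi$ is a feature map of $K_\alpha=\sum_p\alpha_p^2K_p$. Define

$$S=\mathbb E[\phi(x)\otimes\phi(x)],\qquad \hat S=\frac1r\sum_{i\le r}\phi(x_i)\otimes\phi(x_i),\qquad F(\alpha,T)=\Phi(A_\alpha TA_\alpha).$$

The nonzero eigenvalues of $A_\alpha SA_\alpha$ are those of the integral operator of $K_\alpha$. Those of $A_\alpha\hat SA_\alpha$ are those of the kernel matrix of the subset, divided by $r$. The population and subset weights of SimpleMKKM are thus

$$\alpha^*\in\operatorname*{argmin}_{\alpha\in\Sigma}F(\alpha,S),\qquad \hat\alpha_r\in\operatorname*{argmin}_{\alpha\in\Sigma}F(\alpha,\hat S).$$

We write $f_*=F(\alpha^*,S)$.

The clustering risk of centroids $\mathbf C=(\mathbf c_1,\dots,\mathbf c_k)$ is

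$$\mathcal W(\mathbf C,\alpha)=\int\min_j\|A_\alpha\phi(x)-\mathbf c_j\|^2\,d\rho(x).$$

Let $\mathcal W_n$ be its empirical version on all $n$ points, and let $\mathcal W^*(\alpha)=\inf_{\mathbf C}\mathcal W(\mathbf C,\alpha)$. The Nyström centroids $\hat{\mathbf C}_{n,r}$ minimize $\mathcal W_n(\cdot,\hat\alpha_r)$ within the span of $\{A_{\hat\alpha_r}\phi(x_i)\}_{i\le r}$. We choose them in the unit ball, which does not change the minimum. As in Liang et al. (2023), both optimization problems are assumed to be solved exactly. The case $r=n$ is SimpleMKKM without subsampling.

**Key problem.** We seek the worst-case size of

$$\mathcal R_{n,r}=\mathbb E\,\mathcal W(\hat{\mathbf C}_{n,r},\hat\alpha_r)-\mathcal W^*(\alpha^*),\qquad \mathcal R^\circ_r=\mathbb E\,\mathcal W^*(\hat\alpha_r)-\mathcal W^*(\alpha^*).$$

The first is the excess risk in Theorems 5.1, 6.1 and 6.2 of Liang et al. The second is the part caused by the weights, and $\mathcal R^\circ_r\le\mathcal R_{n,r}$. Each compares risks under two different weights, so the difference on a given sample can have either sign. Our results concern its mean.

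## 3. Related Work

### 3.1. Risk Bounds for Kernel Clustering

For one kernel, Biau et al. (2008) prove an excess risk bound of $\mathcal O(k/\sqrt n)$, and Liu (2021) obtains $\widetilde{\mathcal O}(\sqrt{k/n})$. Calandriello and Rosasco (2018) show that about $\sqrt n$ Nyström points preserve the rate in $n$.

For several kernels, the closest work is Liang et al. (2023). Liang et al. (2024) give a further consistency bound and an extension based on the singular value decomposition. Liang et al. (2025) approximate the weights to accuracy $\varepsilon$ with core kernels of size $\widetilde{\mathcal O}(\varepsilon^{-2})$. We know of no earlier lower bound on $\mathcal R^\circ_r$, and of no upper bound that decays faster than $r^{-1/2}$.

### 3.2. Bias and Eigenvalue Perturbation

A smooth M-estimator has fluctuations of order $r^{-1/2}$ but bias of order $1/r$. Zhang et al. (2013) use this fact for distributed estimation, and Koltchinskii and Lounici (2016) study it for spectral projectors. Our upper bound starts from the same observation. We also use square-root stability under quadratic growth (Bonnans and Shapiro, 1998), and the idea of controlling third derivatives by the Hessian (Nesterov and Nemirovskii, 1994; Bach, 2010).

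The third derivative of $\Phi$ can be of order $\Delta^{-2}$, so these tools alone do not give the exponent $5/3$. That exponent comes from avoided crossings, a phenomenon described by von Neumann and Wigner (1929). The new ingredients are the inequality in Lemma 6.1 and the example in Section 5.

## 4. Main Results

**Assumption 4.1.** For every $\alpha\in\Sigma$ and $j\le k$,

$$\lambda_j(A_\alpha SA_\alpha)-\lambda_{j+1}(A_\alpha SA_\alpha)\ge\Delta>0.$$

We denote the class of such models by $\mathcal P(\Delta)$. Every model in it satisfies $k\Delta\le f_*\le1$.

**Remark.** This is Assumption 4.1 of Liang et al. (2023), stated for the integral operators so that expectations over the sample make sense. If $n\ge64m^2/\Delta^2$, the kernel matrices inherit it with gap $\Delta/2$, except with probability $\exp(-n\Delta^2/(64m^2))$. This follows from Weyl's inequality and (13) below. Our upper bounds use only the gap $j=k$.

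Define

$$\psi(r,\Delta)=\min\Big\{\frac1{r^{1/4}},\frac1{\sqrt{r\Delta}},\frac1{r\Delta^{5/3}}\Big\}=\begin{cases}r^{-1/4},& r\le\Delta^{-2},\\ (r\Delta)^{-1/2},&\Delta^{-2}\le r\le\Delta^{-7/3},\\ r^{-1}\Delta^{-5/3},& r\ge\Delta^{-7/3}.\end{cases}$$

**Theorem 4.2 (lower bound).** *There are constants $c,\Delta_0,r_0>0$ with the following property. For every $\Delta\le\Delta_0$ and $r\ge r_0$, some model in $\mathcal P(\Delta)$ with $|\mathcal X|=k+15$ and $f_*\ge c$ satisfies, for all $n\ge r$,*

$$\mathcal R_{n,r}\ge\mathcal R_r^\circ\ge c\,\psi(r,\Delta),\qquad \|\mathbb E\hat\alpha_r-\alpha^*\|_\infty\ge c\,\psi(r,\Delta).$$

*For $r\ge\Delta^{-7/3}$, the model does not depend on $r$.*

**Remark.** The bound holds with the best centroids for the learned weights, so no change to the Nyström step can remove it. Averaging the weights over independent samples of size $r$ leaves their bias unchanged. The case $r=n$ also shows that without a gap, the worst-case excess risk of SimpleMKKM is $\Omega(n^{-1/4})$.

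**Theorem 4.3 (upper bound).** *Let Assumption 4.1 hold and let $r\le n$. Suppose that either*

*(a) $r\ge C_0\Delta^{-2}\log(e/\Delta)$, where $C_0$ is a sufficiently large constant, or*

*(b) $f_*\ge f_0>0$, in which case the constants below may also depend on $f_0$.*

*Then*

$$\|\mathbb E\hat\alpha_r-\alpha^*\|\lesssim\psi(r,\Delta),\qquad \mathcal R^\circ_r\lesssim\psi(r,\Delta),\qquad \mathcal R_{n,r}\lesssim n^{-1/2}+\psi(r,\Delta).$$

**Remark.** The models of Theorem 4.2 satisfy (b) with $f_0=c$, so all three regimes of $\psi$ are sharp in that class, without logarithmic factors. Condition (b) also holds for Gaussian kernels whose squared bandwidth is the mean squared distance between points. Indeed, Jensen's inequality gives $F(\alpha,S)\ge\mathbb EK_\alpha(x,x')\ge e^{-1/2}/m$.

The next statement needs neither (a) nor (b).

**Corollary 4.4 (optimal subset size).** *Let $\Delta\le\Delta_0$ and $r_0\le r\le n$ depend on $n$. As $n\to\infty$,*

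$$\sup_{\mathcal P(\Delta)}\mathcal R_{n,r}=\mathcal O(n^{-1/2})\quad\text{if and only if}\quad r=\Omega(\sqrt n\,\Delta^{-5/3}).$$

*In particular, SimpleMKKM on the full sample has this rate if and only if $\Delta=\Omega(n^{-3/10})$.*

**Proposition 4.5 (gap at the optimum only).** *If the inequalities in Assumption 4.1 are required only at $\alpha=\alpha^*$, the lower bounds of Theorem 4.2 hold with $\psi$ replaced by $\min\{r^{-1/4},(r\Delta)^{-1/2},r^{-1}\Delta^{-2}\}$.*

## 5. The Hard Example

The example has parameters $\delta,\tau>0$ and $\kappa\in\{0,1\}$. Put $\eta=\delta/\tau$, and assume $\eta,\tau\le1/2$ and $\delta\le1/k$. For $|t|\le1$, define

$$N(t)=\begin{pmatrix}5&0&\kappa\eta t&0\\0&5-2\delta-\eta t&0&0\\ \kappa\eta t&0&5-\tau-t&0\\0&0&0&2+2t\end{pmatrix}.$$

Gershgorin's theorem gives $0\preceq N(t)\preceq7I$.

Let $\mathcal X$ be the disjoint union of $k-1$ atoms, labelled $1,\dots,k-1$, and the cube $\{\pm1\}^4$. Each atom has probability $1/k$, and the remaining mass $1/k$ is uniform on the cube. With $\nu=10^{-3}$ and $d_j=1-(j-1)/(2k)$, define two kernels by

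$$K_\pm(j,j)=d_j,\qquad K_\pm(\xi,\xi')=\nu\,\xi^\top N(\pm1)\,\xi'\quad\text{for }\xi,\xi'\in\{\pm1\}^4,$$

with all other values zero. The base kernels are $K_1=K_+/(m-1)$ and $K_2=\dots=K_m=K_-$. They are positive semidefinite, with diagonal values in $(0,1]$.

**Lemma 5.1.** *This model has the following properties.*

1. *$\alpha_1^*=1/2$ and $f_*\gtrsim1$.*
2. *The first $k$ gaps are at least $\nu\delta/(2k(m-1))$ at $\alpha^*$. If $\kappa=1$, this holds at every $\alpha\in\Sigma$.*
3. *For every sample, $\mathcal W^*(\hat\alpha_r)-\mathcal W^*(\alpha^*)\ge\frac{2\nu(1-\eta)}{k(m-1)}\big(\hat\alpha_{r,1}-\frac12\big)$.*

**Lemma 5.2.** *Put $\theta_1=\tau/\sqrt\delta$, $\theta_2=\sqrt{\delta/\tau}$ and $\theta_3=\kappa\delta/\tau^{3/2}$. There is a constant $\varepsilon_0>0$ such that, if $\theta_1,\theta_2,\theta_3$ and $1/(r\delta\tau^2)$ are all at most $\varepsilon_0$, then*

$$\mathbb E\hat\alpha_{r,1}-\frac12\gtrsim\frac1{r\delta\tau}.$$

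**Remark.** For $\kappa=1$, the conditions on $\theta$ describe the window $\delta^{2/3}\ll\tau\ll\delta^{1/2}$. Its lower end gives the rate $r^{-1}\delta^{-5/3}$.

## 6. A Second-Order Bound from Avoided Crossings

Let $M$ be compact and self-adjoint with $\operatorname{gap}(M)>0$, and let $P$ project onto its leading $k$ eigenvectors. Write operators in blocks, with index $1$ for the range of $P$ and index $2$ for its kernel. For self-adjoint $V$, define

$$\mathcal L_V(R)=RV_{11}-V_{22}R.$$

This map is self-adjoint on the Hilbert–Schmidt operators from the range of $P$ to its kernel. The bottom of its spectrum is $\lambda_{\min}(V_{11})-\sup\operatorname{spec}(V_{22})$. In particular, $\mathcal L_M\succeq\operatorname{gap}(M)I$. We use two seminorms:

$$q(V)=\|\mathcal L_M^{-1/2}V_{21}\|_F,\qquad b(V)=\|\mathcal L_M^{-1/2}\mathcal L_V\mathcal L_M^{-1/2}\|.$$

The curvature of $\Phi$ in the direction $V$ is $2q(V)^2$. The number $1/b(V)$ is the smallest $|t|$ at which the spectra of the two diagonal blocks of $M+tV$ meet.

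**Lemma 6.1.** *Let $V$ be compact and self-adjoint with $b(V)>0$. For one of the two values $t=\pm1/b(V)$,*

$$\operatorname{gap}(M+tV)\le2t^2q(V)^2+q(V)\sqrt{8k\|V\|\,|t|^3}.$$

**Remark.** Suppose that $q(V)$ and $\|V\|$ are bounded and that the gap stays above $\Delta$ along the line. Then $b(V)\lesssim\Delta^{-2/3}$. The gap of $M$ alone gives only $b(V)\lesssim\Delta^{-1}$.

Let $P^*$ be the leading projector of $A_{\alpha^*}SA_{\alpha^*}$, and put

$$E=\hat S-S,\qquad \sigma=\Delta^{-1/2}\big(\|E\|+f_*^{-1/2}\|EA_{\alpha^*}P^*\|_F\big).$$

**Theorem 6.2.** *Under Assumption 4.1, there is a bounded linear map $\ell$, depending only on the model, with $\|\ell(E)\|\lesssim\sigma$ for every sample. Whenever $\|E\|\le\Delta/4$,*

$$\|\hat\alpha_r-\alpha^*\|\lesssim\sigma,\qquad \|\hat\alpha_r-\alpha^*-\ell(E)\|\lesssim\Delta^{-2/3}\sigma^2.\tag{1}$$

## 7. Conclusions and Future Works

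For fixed $k$ and $m$ and a uniform gap $\Delta$, subsampled SimpleMKKM has worst-case expected excess risk $\mathcal O(n^{-1/2})$ exactly when $r=\Omega(\sqrt n\,\Delta^{-5/3})$. Three questions remain.

1. We have not determined the dependence on $k$ and $m$.
2. Our upper bound does not cover the case where $f_*$ tends to zero and $r$ is below $\Delta^{-2}\log(e/\Delta)$.
3. Our lower bound concerns the SimpleMKKM weights and is not a minimax bound. A bias-corrected estimator may need a smaller subset.

## A. Overview of the Proofs

This section is informal. The complete arguments are in Appendix B.

### A.1. Proof Technique of Theorem 4.2

The weights select a matrix $N(t)$, and the population optimum is $t=0$. Sampling noise couples the first two coordinates and raises the top eigenvalue by an amount of order $1/(r(2\delta+\eta t))$. SimpleMKKM reduces this term by moving to positive $t$. The resulting bias has order $\eta/(r\delta^2)=1/(r\delta\tau)$.

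On their own, the first two eigenvalues would cross at $t=-2\tau$ and violate Assumption 4.1. The third coordinate prevents this. It takes over the top position at $t=-\tau$, through an avoided crossing of width about $\delta$. This adds curvature of order $\delta^2/\tau^3$ at the optimum, which stays bounded when $\tau\gtrsim\delta^{2/3}$. The fourth coordinate makes the clustering risk increase in the direction of the bias.

### A.2. Proof Technique of Theorem 4.3

We follow the minimizer along the segment from $S$ to $\hat S$ and differentiate its optimality condition twice. Lemma 6.1 bounds the third derivative of the objective in terms of its Hessian, which gives Theorem 6.2. The linear term $\ell(E)$ has mean zero, and $\mathbb E\sigma^2\lesssim1/(r\Delta)$. Finally, the cost of a fixed partition is quadratic in the weights, so its mean is controlled by their bias and variance.

## B. Detailed Proof

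### B.1. Two Basic Lemmas

Call $v\in\mathbb R^m$ *tangent* if $\sum_pv_p=0$.

**Lemma B.1.** *Let $T\succeq0$ be trace class, with $f=\min_\Sigma F(\cdot,T)>0$. Then $F(\cdot,T)$ is convex, and its minimizer $\bar\alpha$ on $\Sigma$ is unique and has positive entries. For every tangent $v$,*

$$F(\bar\alpha+v,T)\ge f(1+\|v\|^2).$$

*Proof.* The operators $A_\alpha TA_\alpha$ and $T^{1/2}A_\alpha^2T^{1/2}$ have the same nonzero eigenvalues. By Ky Fan's principle, $F(\alpha,T)=\max_{a\in\mathcal A}\sum_pa_p\alpha_p^2$ for a compact convex set $\mathcal A\subset[0,\infty)^m$. This proves convexity, and the minimax theorem provides a saddle point $(\bar\alpha,a)$.

The vector $\bar\alpha$ minimizes $\sum_pa_p\alpha_p^2$ on $\Sigma$, with value $f>0$. Hence $a_p\bar\alpha_p=f$ and $a_p\ge f$ for every $p$. Therefore

$$F(\bar\alpha+v,T)\ge\sum_pa_p(\bar\alpha_p+v_p)^2=f+\sum_pa_pv_p^2\ge f(1+\|v\|^2).\qquad\square$$

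**Lemma B.2.** *In the notation of Section 6, let $\operatorname{gap}(M)\ge\gamma>0$. Then $\Phi$ and $P$ are smooth near $M$, with $\Phi'[V]=\operatorname{tr}V_{11}$ and $\Phi''[V,V]=2q(V)^2$. Moreover,*

$$|\Phi''[U,V]|\le2q(U)q(V),\qquad |\Phi'''[U,U,V]|\le2q(U)^2b(V)+4q(U)q(V)b(U),\tag{2}$$

$$q(V)\le\frac{\|VP\|_F}{\sqrt\gamma},\qquad b(V)\le\frac{2\|V\|}\gamma,\qquad \|P'[V]\|_F\le\sqrt{2/\gamma}\;q(V).\tag{3}$$

*Proof.* The projector onto an isolated finite group of eigenvalues is analytic in the operator (Kato, 1966). For small $V$, the leading subspace of $M+V$ is thus the graph of an operator $X=\mathcal O(\|V\|)$. Invariance of this subspace gives

$$(\mathcal L_M+\mathcal L_V)X=V_{21}-XV_{12}X,\qquad \Phi(M+V)=\operatorname{tr}(M_{11}+V_{11}+V_{12}X).$$

Put $R_V=\mathcal L_M^{-1}V_{21}$. Then $X=R_V-\mathcal L_M^{-1}\mathcal L_VR_V+\mathcal O(\|V\|^3)$, where the remainders in this proof may depend on $M$. Consequently,

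$$\Phi(M+V)=\Phi(M)+\operatorname{tr}V_{11}+\langle R_V,\mathcal L_MR_V\rangle-\langle R_V,\mathcal L_VR_V\rangle+\mathcal O(\|V\|^4).$$

Polarization gives $\Phi''[U,V]=2\langle R_U,\mathcal L_MR_V\rangle$ and

$$\Phi'''[U,U,V]=-2\langle R_U,\mathcal L_VR_U\rangle-4\langle R_U,\mathcal L_UR_V\rangle.$$

Since $q(V)=\|\mathcal L_M^{1/2}R_V\|_F$, (2) follows. The only nonzero blocks of $P'[V]$ are $R_V$ and its adjoint. Thus (3) follows from $\mathcal L_M\succeq\gamma I$ and $\|\mathcal L_V\|\le2\|V\|$. $\square$

### B.2. The Proof of Lemma 5.1

For $\alpha\in\Sigma$, write $K_\alpha=a_+K_++a_-K_-$, with $a_+=\alpha_1^2/(m-1)$ and $a_-=\sum_{p\ge2}\alpha_p^2$. Then $a_++a_-\ge1/(2(m-1))$. Put $t=(a_+-a_-)/(a_++a_-)$. Since $N$ is affine in $t$ and $\mathbb E\xi\xi^\top=I$ on the cube, the eigenvalues of the integral operator are, apart from zeros,

$$\frac{a_++a_-}k\,\big(d_1,\dots,d_{k-1},\ \nu\lambda_1(N(t)),\dots,\nu\lambda_4(N(t))\big).\tag{4}$$

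They are listed in decreasing order, because $d_j>1/2>7\nu$.

**The optimal weights.** All kernel diagonals are positive, so Lemma B.1 applies to $S$ and to every $\hat S$. By uniqueness and symmetry, both minimizers satisfy $\alpha_2=\dots=\alpha_m$. For such weights put $s=2\alpha_1-1$. Then

$$a_++a_-=\frac{w}{m-1},\qquad w=\frac{1+s^2}2=\frac1{1+\sqrt{1-t^2}}=:w(t),\qquad s=wt.\tag{5}$$

In particular, $\frac12+\frac{t^2}8\le w(t)\le1$. With $h_0=\nu^{-1}\sum_jd_j$, the population objective is

$$\frac\nu{k(m-1)}\,w(t)\big(h_0+\lambda_1(N(t))\big).$$

We have $\lambda_1(N(t))\ge5$, with equality at $t=0$. So the minimum is at $t=0$, which proves part 1.

**The gaps.** By (4) and $\nu\delta\le1/(2k)$, it suffices to show $\lambda_1(N)-\lambda_2(N)\ge\delta$. This is immediate at $t=0$.

Now let $\kappa=1$, and let $\beta_+\ge\beta_-$ be the eigenvalues of the block of $N(t)$ on coordinates $1$ and $3$. Then

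$$\beta_+-\beta_-=\sqrt{(\tau+t)^2+4\eta^2t^2}\ge\delta.$$

Indeed, $2\eta|t|\ge\delta$ if $|t|\ge\tau/2$, and $\tau+t\ge\tau/2\ge\delta$ otherwise. Since $\beta_+\ge\max(N_{11},N_{33})$, the other two eigenvalues satisfy

$$N_{22}=(1-\eta)N_{11}+\eta N_{33}-\delta\le\beta_+-\delta,\qquad N_{44}\le4\le\beta_+-\delta.$$

This proves part 2.

**The risk.** Take weights as in (5), and measure costs in units of $w/(k(m-1))$. The features have mean zero on the cube. The partition into the $k-1$ atoms and the cube therefore costs $\nu\operatorname{tr}N(t)\le18\nu$.

Every other partition into at most $k$ cells puts an atom in a cell with another point. Two points with masses $\pi,\pi'$ at distance $d$ cost at least $d^2\pi\pi'/(\pi+\pi')$. Here the features are orthogonal, $d_j>1/2$, and the masses are at least $1/k$ and $1/(16k)$. Such a partition costs at least $1/34>18\nu$. Thus

$$\mathcal W^*(\alpha)=\frac{\nu\,w\operatorname{tr}N(t)}{k(m-1)}=\frac\nu{k(m-1)}\big(w\operatorname{tr}N(0)+(1-\eta)s\big).$$

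Part 3 follows from $w\ge1/2$. $\square$

### B.3. The Proof of Lemma 5.2

Let $\hat\pi_j$ be the frequency of atom $j$ in the subset, and let $\hat\pi_0$ be that of the cube. Let $\mathcal G$ be the event that $|k\hat\pi_j-1|\le\varepsilon'$ for all $j\ge0$, where the constant $\varepsilon'\le1/2$ is chosen in Step 3. Chebyshev's inequality gives $\Pr(\mathcal G^c)\lesssim1/r$.

Condition on frequencies in $\mathcal G$. The $r'=r\hat\pi_0$ cube points $\xi_i$ are then independent and uniform. Put

$$G=\frac1{r'}\sum_i\xi_i\xi_i^\top-I,\qquad h=\frac{\sum_{j\ge1}d_j\hat\pi_j}{\nu\hat\pi_0}.$$

The matrix $G$ has zero diagonal. Let $\Lambda(t)$ be the largest eigenvalue of $N(t)^{1/2}(I+G)N(t)^{1/2}$, which has the same eigenvalues as $(I+G)N(t)$.

We have $\nu\hat\pi_0\Lambda(t)\le56\nu/k<d_j\hat\pi_j$, so the atoms still give the first $k-1$ eigenvalues. Hence the value $\hat t$ corresponding to $\hat\alpha_r$ minimizes

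$$w(t)\big(h+\Lambda(t)\big).\tag{6}$$

Write $\hat s=w(\hat t)\hat t=2\hat\alpha_{r,1}-1$, and define $Z$ by $G=\tau\sqrt\delta\,Z$.

**Step 1: a bound for every $G$.** The Rayleigh quotient at $N(t)^{1/2}e_1$ gives

$$\Lambda(t)\ge\tfrac15e_1^\top N(t)(I+G)N(t)e_1\ge5-|t|\,\|G\|.$$

At $t=0$, the perturbation $N(0)^{1/2}GN(0)^{1/2}$ has norm at most $5\|G\|$, and its $(1,1)$ entry is zero. Considering unit vectors whose component orthogonal to $e_1$ has length $a$, we obtain

$$\Lambda(0)\le\max_{0\le a\le1}\big(5-\delta a^2+15a\|G\|\big)\le5+57\|G\|^2/\delta.$$

Comparing (6) at $\hat t$ and at $0$ yields $\frac58\hat t^2\le|\hat t|\,\|G\|+29\|G\|^2/\delta$. Therefore

$$|\hat s|\le|\hat t|\lesssim\|G\|/\sqrt\delta=\tau\|Z\|.\tag{7}$$

**Step 2: rescaling the eigenvalue equation.** Put $t=\tau u$ and $J=\operatorname{diag}(\tau,\sqrt\delta,\sqrt\tau,1)$. The number $z=5+\tau^2y$ is an eigenvalue of $(I+G)N$ exactly when

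$$\chi:=\det\Big(J^{-1}(zI-N)J^{-1}-(J^{-1}GJ^{-1})(JNJ^{-1})\Big)=0.$$

The three matrices in this formula are as follows.

- $J^{-1}(zI-N)J^{-1}$ has diagonal $(y,\ 2+u+\theta_1^2y,\ 1+u+\tau y,\ 3-2\tau u+\tau^2y)$. Its $(1,3)$ and $(3,1)$ entries are $-\theta_3u$, and the other entries vanish.
- $J^{-1}GJ^{-1}$ is symmetric with zero diagonal. Its entries above the diagonal are $Z_{12}$, $\theta_2Z_{13}$, $\sqrt\delta Z_{14}$, $\sqrt\tau Z_{23}$, $\tau Z_{24}$ and $\sqrt{\tau\delta}Z_{34}$.
- $JNJ^{-1}$ has diagonal $(5,\ 5-\delta(2+u),\ 5-\tau(1+u),\ 2+2\tau u)$. Its $(1,3)$ entry is $\theta_3\tau^2u$, its $(3,1)$ entry is $\theta_3\tau u$, and the other entries vanish.

Now $\sqrt\tau=\theta_1\theta_2$ and $\sqrt\delta=\theta_1\theta_2^2$. So $\chi$ is one fixed polynomial in $(y,u,Z,\theta)$, where $\theta=(\theta_1,\theta_2,\theta_3)$. At $\theta=0$,

$$\chi=3(1+u)\big(y(2+u)-25Z_{12}^2\big).$$

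Since $\partial_y\chi=6$ at the origin, the implicit function theorem gives an analytic root $y(u,Z,\theta)$ near the origin, with

$$y(u,Z,0)=\frac{25Z_{12}^2}{2+u}.$$

We check that this root gives the largest eigenvalue. For $|u|\le1/2$, interlacing gives $\lambda_2(N)\le\max(N_{22},N_{33},N_{44})\le5-\delta$. The second eigenvalue of $(I+G)N$ is thus at most

$$(1+\|G\|)(5-\delta)\le5-\delta(1-5\theta_1\|Z\|).$$

In a small fixed neighborhood of the origin, this is less than $z=5+\delta\theta_1^2y$. There, $\Lambda(\tau u)=5+\tau^2y(u,Z,\theta)$.

**Step 3: the minimizer.** The function $\omega(t)=w'(t)/(tw(t))$ is analytic near $0$, with $\omega(0)=1/2$. After division by $\tau w$, the stationarity equation of (6) is

$$u\,\omega(\tau u)\,(h+5+\tau^2y)+\partial_uy=0.$$

Its left side is analytic in $(u,Z,\theta,h)$. At $\theta=0$, the equation reads

$$\frac{h+5}2\,u-\frac{25Z_{12}^2}{(2+u)^2}=0.$$

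The implicit function theorem gives an analytic solution $u=U(Z,\theta,h)$ near $(0,0,h_0)$. The objective is convex in $s$, and $s\mapsto t$ is a diffeomorphism of $(-1,1)$. This stationary point is therefore the minimizer. Hence $\hat s=\tau\Psi(Z,\theta,h)$, where $\Psi=U\,w(\tau U)$ is analytic and

$$\Psi(Z,0,h_0)=2c_1Z_{12}^2+\mathcal O(Z_{12}^4),\qquad c_1=\frac{25}{8(h_0+5)}.$$

Let $\Psi_1$ and $\Psi_2$ be the linear and quadratic Taylor terms of $\Psi$ in the six entries of $Z$, at $Z=0$. Their coefficients are continuous in $(\theta,h)$. Fix a constant $\varepsilon>0$ such that two conditions hold on the closed box $\|Z\|,\|\theta\|_\infty,|h-h_0|\le\varepsilon$: the preceding statements are valid, and the coefficients of the squares in $\Psi_2$ sum to at least $c_1$. Choose $\varepsilon'$ so that $|h-h_0|\le\varepsilon$ on $\mathcal G$, and require $\varepsilon_0\le\varepsilon$.

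By (7), the constant Taylor term is zero. Taylor's theorem then gives

$$|\hat s/\tau-\Psi_1(Z)-\Psi_2(Z)|\lesssim\|Z\|^3\tag{8}$$

for $\|Z\|\le\varepsilon$. For $\|Z\|>\varepsilon$, each of the three terms on the left is $\mathcal O(\|Z\|^3)$, the first by (7). So (8) holds for every sample with frequencies in $\mathcal G$.

**Step 4: the expectation.** Each entry of $G$ above the diagonal is a mean of $r'$ independent signs, and distinct entries are uncorrelated. The entries of $Z$ thus have mean zero, variance $\zeta=1/(r'\delta\tau^2)$, and fourth moment at most $3\zeta^2$. Also $1/(r\delta\tau^2)\le\zeta\le2k\varepsilon_0$.

By (8), if $\varepsilon_0$ is small, the conditional mean of $\hat s$ is at least

$$\tau(c_1\zeta-C\zeta^{3/2})\ge\frac{c_1}{2r\delta\tau}.$$

Off $\mathcal G$ we use $\hat s\ge-1$. This gives

$$\mathbb E\hat s\ge\Big(1-\frac Cr\Big)\frac{c_1}{2r\delta\tau}-\frac Cr.$$

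Under the hypotheses, $1/r$ and $\delta\tau$ tend to zero with $\varepsilon_0$. A sufficiently small $\varepsilon_0$ completes the proof. $\square$

### B.4. The Proofs of Theorem 4.2 and Proposition 4.5

Take $(\kappa,a)=(1,2/3)$ for the theorem and $(\kappa,a)=(0,1)$ for the proposition. Set

$$\delta=C_1\max\{\Delta,r^{-1/2}\},\qquad \tau=C_2\max\{\delta^a,(r\delta)^{-1/2}\}.$$

If $\delta\le1$, then

$$\theta_2\le C_2^{-1/2},\qquad \theta_3\le C_2^{-3/2},\qquad \frac1{r\delta\tau^2}\le C_2^{-2},\qquad \theta_1\le C_2\max\{\delta^{1/6},C_1^{-1}\}.$$

Choose $C_2$ large, then $C_1\ge2k(m-1)/\nu$ large, and finally $\Delta_0$ small and $r_0$ large. All conditions of Section 5 then hold, and the gaps in Lemma 5.1 are at least $\Delta$.

By Lemmas 5.1 and 5.2, both $\mathbb E\hat\alpha_{r,1}-\alpha_1^*$ and $\mathcal R_r^\circ$ are at least a constant times

$$\frac1{r\delta\tau}=C_2^{-1}\min\{r^{-1}\delta^{-1-a},(r\delta)^{-1/2}\}\asymp\min\{r^{-1/4},(r\Delta)^{-1/2},r^{-1}\Delta^{-1-a}\}.$$

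The last step follows by treating $\Delta\ge r^{-1/2}$ and $\Delta<r^{-1/2}$ separately. If $a=2/3$ and $r\ge\Delta^{-7/3}$, then $\delta=C_1\Delta$ and $\tau=C_2\delta^{2/3}$ do not depend on $r$. $\square$

### B.5. The Proof of Lemma 6.1

By the definition of $b(V)$, we can choose $t=\pm1/b(V)$ so that the spectrum of $\mathcal L_M+t\mathcal L_V$ has minimum zero. Put $B=M+tV$. Then

$$\lambda_{\min}(B_{11})=\sup\operatorname{spec}(B_{22})=:\mu.$$

Remove one direction from the range of $P$, or add one to it. Ky Fan's principle gives $\Phi_{k-1}(B)\ge\operatorname{tr}B_{11}-\mu$ and $\Phi_{k+1}(B)\ge\operatorname{tr}B_{11}+\mu$. Therefore

$$\operatorname{gap}(B)=2\Phi_k(B)-\Phi_{k-1}(B)-\Phi_{k+1}(B)\le2\big(\Phi_k(B)-\operatorname{tr}B_{11}\big).\tag{9}$$

We may assume $\operatorname{gap}(B)>0$. Let $Q$ be the leading projector of $B$, and put $R=Q_{21}$. From $Q^2=Q$,

$$R^*R=Q_{11}-Q_{11}^2\preceq I-Q_{11},\qquad RR^*=Q_{22}-Q_{22}^2\preceq Q_{22},\qquad \|R\|_F^2\le k/4.$$

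Put $g=\langle R,\mathcal L_BR\rangle\ge0$. Since $\operatorname{tr}Q=\operatorname{tr}P$, and both $B_{11}-\mu I$ and $\mu I-B_{22}$ are positive semidefinite,

$$\begin{aligned}\Phi_k(B)-\operatorname{tr}B_{11}&=\operatorname{tr}\big((B-\mu I)(Q-P)\big)\\&=-\operatorname{tr}\big((B_{11}-\mu I)(I-Q_{11})\big)-\operatorname{tr}\big((\mu I-B_{22})Q_{22}\big)+2t\langle V_{21},R\rangle\\&\le-g+2|t|\,q(V)\,\langle R,\mathcal L_MR\rangle^{1/2}.\end{aligned}$$

Moreover,

$$\langle R,\mathcal L_MR\rangle=g-t\langle R,\mathcal L_VR\rangle\le g+k|t|\,\|V\|/2.$$

Using subadditivity of the square root and $-g+2|t|q(V)\sqrt g\le t^2q(V)^2$, we obtain

$$\Phi_k(B)-\operatorname{tr}B_{11}\le t^2q(V)^2+q(V)\sqrt{2k\|V\|\,|t|^3}.$$

Substituting into (9) proves the lemma. $\square$

### B.6. The Proof of Theorem 6.2

Suppose $\|E\|\le\Delta/4$, and let $T=S+sE$ for $s\in[0,1]$. Then $0\preceq T\preceq mI$. By Weyl's inequality, $\operatorname{gap}(A_\alpha TA_\alpha)\ge\Delta/2$ for every $\alpha\in\Sigma$. The minimum $f$ of $F(\cdot,T)$ is at most $1$, and $|f-f_*|\le k\|E\|\le f_*/4$.

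Let $\alpha=\alpha(s)$ be the minimizer, let $M=A_\alpha TA_\alpha$, and let $P$ be the leading projector of $M$. For tangent $v$, put $M_v=A_vTA_\alpha+A_\alpha TA_v$, and define a norm by

$$|v|^2:=\frac1{2f}D_\alpha^2F[v,v]=\frac{q(M_v)^2+\|T^{1/2}A_vP\|_F^2}{f}.$$

The equality follows from Lemma B.2. Together with Lemma B.1, it gives

$$\|v\|\le|v|,\qquad q(M_v)\le\sqrt f\,|v|,\qquad \|TA_vP\|_F\le\sqrt{mf}\,|v|.\tag{10}$$

The minimizer is interior and the Hessian is positive definite on tangent vectors. So $\alpha(s)$ is smooth, by the implicit function theorem. Dots denote derivatives in $s$.

**Step 1: use of the uniform gap.** We claim that every tangent $v$ satisfies

$$b(M_v)\lesssim\Delta^{-2/3}|v|.\tag{11}$$

We may take $|v|=1$ and $b(M_v)>0$. For real $t$, the vector $\beta=\alpha+tv$ has $\|\beta\|_1\ge1$. The spectrum of $A_\beta TA_\beta$ depends only on the numbers $|\beta_p|$ and is homogeneous of degree two. Its gap is therefore at least $\Delta/2$.

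Since $A_\beta TA_\beta=M+tM_v+t^2A_vTA_v$ and $0\preceq A_vTA_v\preceq mI$, we get

$$\operatorname{gap}(M+tM_v)\ge\Delta/2-mt^2.$$

Apply Lemma 6.1, using $q(M_v)\le1$ and $\|M_v\|\le2m$. For $|t|=1/b(M_v)$,

$$\Delta/2\le(m+2)t^2+4\sqrt{km}\,|t|^{3/2}.$$

As $\Delta\le1$, this forces $|t|\gtrsim\Delta^{2/3}$, which proves (11).

**Step 2: the first derivative.** Put $u(s)=\|EA_\alpha P\|_F$. Differentiating $D_\alpha F[v]=0$ gives, for every tangent $v$,

$$D_\alpha^2F[\dot\alpha,v]=-\Phi''[M_v,A_\alpha EA_\alpha]-2\langle A_vP,EA_\alpha P\rangle.\tag{12}$$

Take $v=\dot\alpha$. By (2), (3), (10) and $f_*\ge\Delta$,

$$|\dot\alpha|\lesssim\frac u{\sqrt{f_*\Delta}}+\frac u{f_*}\lesssim\frac u{\sqrt{f_*\Delta}}.$$

Define $\ell(E)$ as the tangent solution $\dot\alpha$ of (12) at $s=0$. This definition is linear in $E$, and the estimate at $s=0$ needs no restriction on $\|E\|$. Hence $\|\ell(E)\|\lesssim\sigma$ for every sample.

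Next, $\dot M=M_{\dot\alpha}+A_\alpha EA_\alpha$ satisfies $q(\dot M)\lesssim u/\sqrt\Delta$. By (3), $\|\dot P\|_F\lesssim u/\Delta$. We also have $\|\dot\alpha\|\lesssim u/\Delta$. Consequently,

$$\frac{d}{ds}u^2\le2u\,\|E\|\big(\sqrt k\,\|\dot\alpha\|+\|\dot P\|_F\big)\lesssim u^2.$$

Grönwall's inequality gives $u(s)\lesssim u(0)$. By the definition of $\sigma$, we have $\|E\|\le\sqrt\Delta\,\sigma\le\sqrt{f_*}\,\sigma$. Thus, on the whole segment,

$$|\dot\alpha|\lesssim\sigma,\qquad q(\dot M)\lesssim\sqrt{f_*}\,\sigma,\qquad b(\dot M)\lesssim\Delta^{-2/3}\sigma+\frac{\|E\|}\Delta\lesssim\Delta^{-2/3}\sigma.$$

Integrating the first bound proves the first inequality in (1).

**Step 3: the second derivative.** Differentiating the optimality condition twice gives

$$-D_\alpha^2F[\ddot\alpha,v]=\Phi'''[\dot M,\dot M,M_v]+\Phi''[B_1,M_v]+2\Phi''[B_2,\dot M]+\Phi'[B_3],$$

where

$$\begin{aligned}B_1&=2(A_{\dot\alpha}TA_{\dot\alpha}+A_{\dot\alpha}EA_\alpha+A_\alpha EA_{\dot\alpha}),\\ B_2&=A_v(TA_{\dot\alpha}+EA_\alpha)+(A_{\dot\alpha}T+A_\alpha E)A_v,\\ B_3&=2(A_vEA_{\dot\alpha}+A_{\dot\alpha}EA_v).\end{aligned}$$

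By (2), (10), (11) and Step 2, the first term is $\mathcal O(f_*\Delta^{-2/3}\sigma^2|v|)$. By (10) and Step 2,

$$\|B_1P\|_F\lesssim\sqrt{f_*}\,\sigma^2,\qquad \|B_2P\|_F\lesssim\sqrt{f_*}\,\sigma|v|,\qquad |\Phi'[B_3]|\lesssim\sqrt\Delta\,\sigma^2|v|.$$

By (2), (3) and $\Delta\le f_*$, each of the other three terms is therefore $\mathcal O(f_*\Delta^{-1/2}\sigma^2|v|)$.

Taking $v=\ddot\alpha$ gives $\|\ddot\alpha\|\le|\ddot\alpha|\lesssim\Delta^{-2/3}\sigma^2$ on $[0,1]$. Taylor's formula proves the second inequality in (1). $\square$

### B.7. The Proof of Theorem 4.3

**Step 1: the weights.** By independence and $\|\phi\|^2\le m$,

$$\mathbb E\|E\|_F^2\le\frac{m^2}r,\qquad \mathbb E\|EA_{\alpha^*}P^*\|_F^2\le\frac mr\,\mathbb E\|P^*A_{\alpha^*}\phi(x)\|^2=\frac{mf_*}r.$$

Hence $\mathbb E\sigma^2\lesssim1/(r\Delta)$. Also $\mathbb E\ell(E)=0$.

*Case (a).* Changing one point changes $\|E\|_F$ by at most $\sqrt2m/r$. For $r\ge64m^2/\Delta^2$, the bounded differences inequality (McDiarmid, 1989) gives

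$$p_0:=\Pr(\|E\|>\Delta/4)\le\exp\big(-r\Delta^2/(64m^2)\big).\tag{13}$$

Split this exponential into two equal factors. Under (a), one is at most $\Delta$, and the other is $\mathcal O(1/(r\Delta^2))$. So $p_0\lesssim1/(r\Delta)$. Theorem 6.2 and the Cauchy–Schwarz inequality now give

$$\mathbb E\|\hat\alpha_r-\alpha^*\|^2\lesssim\mathbb E\sigma^2+p_0\lesssim\frac1{r\Delta}\le\frac1{\sqrt r},$$

$$\|\mathbb E\hat\alpha_r-\alpha^*\|\le\mathbb E\|\hat\alpha_r-\alpha^*-\ell(E)\|\lesssim\Delta^{-2/3}\mathbb E\sigma^2+p_0+\sqrt{p_0\,\mathbb E\sigma^2}\lesssim\frac1{r\Delta^{5/3}}.$$

*Case (b).* Since $|F(\alpha,\hat S)-F(\alpha,S)|\le k\|E\|$ on $\Sigma$, Lemma B.1 gives

$$f_0\|\hat\alpha_r-\alpha^*\|^2\le2k\|E\|.$$

Thus $\mathbb E\|\hat\alpha_r-\alpha^*\|^2\lesssim r^{-1/2}$. If $\|E\|>\Delta/4$, then $\|E\|^{1/2}\le2\sigma$ and $\sigma\le4\Delta^{-1/2}\sigma^2$. So both inequalities in (1) hold for every sample, and we may take their expectations.

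In both cases, the mean squared error is $\mathcal O(\min\{r^{-1/2},(r\Delta)^{-1}\})$ and the bias is $\mathcal O(r^{-1}\Delta^{-5/3})$. The bias is also at most the root mean squared error. Therefore

$$\|\mathbb E\hat\alpha_r-\alpha^*\|+\mathbb E\|\hat\alpha_r-\alpha^*\|^2\lesssim\psi(r,\Delta).\tag{14}$$

**Step 2: a fixed partition.** Take a measurable partition into at most $k$ cells $\mathcal X_j$, with masses $\pi_j>0$ and means $\mu_j=\mathbb E[\phi\mid\mathcal X_j]$. Its cost under the weights $\alpha$ is

$$Q(\alpha)=\sum_j\int_{\mathcal X_j}\|A_\alpha(\phi-\mu_j)\|^2\,d\rho=\sum_pc_p\alpha_p^2,\qquad 0\le c_p\le1.$$

The infimum of $Q(\alpha)$ over partitions is $\mathcal W^*(\alpha)$. Expanding the squares and using (14),

$$\mathbb EQ(\hat\alpha_r)-Q(\alpha^*)\le2\|\mathbb E\hat\alpha_r-\alpha^*\|+\mathbb E\|\hat\alpha_r-\alpha^*\|^2\lesssim\psi(r,\Delta).\tag{15}$$

Since $\mathcal W^*(\hat\alpha_r)\le Q(\hat\alpha_r)$, letting $Q(\alpha^*)$ approach its infimum proves $\mathcal R^\circ_r\lesssim\psi$.

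**Step 3: the centroids.** Let $\Pi$ project onto the span of $\phi(x_1),\dots,\phi(x_r)$. This span contains

$$\frac1{r\pi_j}\sum_{i\le r}\mathbf 1\{x_i\in\mathcal X_j\}\phi(x_i),$$

which has mean $\mu_j$ and variance at most $m/(r\pi_j)$. Hence $\pi_j\,\mathbb E\|\mu_j-\Pi\mu_j\|^2\le m/r$.

The centroids $\tilde{\mathbf c}_j=A_{\hat\alpha_r}\Pi\mu_j$ lie in the Nyström space and have norm at most $\sqrt m$. Assigning $\mathcal X_j$ to $\tilde{\mathbf c}_j$ gives

$$\mathbb E\,\mathcal W(\tilde{\mathbf C},\hat\alpha_r)\le\mathbb EQ(\hat\alpha_r)+km/r.$$

Let $D_n$ be the supremum of $|\mathcal W_n-\mathcal W|$ over $\alpha\in\Sigma$ and centroids of norm at most $\sqrt m$. Each function $\|A_\alpha\phi(x)-\mathbf c\|^2$ is the inner product of the two bounded vectors

$$\big(K_1(x,x),\dots,K_m(x,x),\phi(x),1\big)\quad\text{and}\quad\big(\alpha_1^2,\dots,\alpha_m^2,-2A_\alpha\mathbf c,\|\mathbf c\|^2\big).$$

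By Cauchy–Schwarz, this linear class has Rademacher complexity $\mathcal O(n^{-1/2})$. The identity $2\min(a,a')=a+a'-|a-a'|$ and the contraction inequality (Ledoux and Talagrand, 1991) extend the bound to minima of $k$ such functions, as in Biau et al. (2008). Symmetrization gives $\mathbb ED_n\lesssim n^{-1/2}$.

Finally, $\mathcal W_n(\hat{\mathbf C}_{n,r},\hat\alpha_r)\le\mathcal W_n(\tilde{\mathbf C},\hat\alpha_r)$. Therefore

$$\mathbb E\,\mathcal W(\hat{\mathbf C}_{n,r},\hat\alpha_r)\le\mathbb EQ(\hat\alpha_r)+km/r+2\,\mathbb ED_n.$$

Apply (15), use $1/r\le\psi$, and take the infimum over partitions. $\square$

### B.8. The Proof of Corollary 4.4

Suppose $r=\Omega(\sqrt n\,\Delta^{-5/3})$. Then $r\to\infty$, and $r\le n$ gives $\Delta=\Omega(r^{-3/10})$. Condition (a) thus holds for large $n$. Theorem 4.3 gives $\mathcal R_{n,r}=\mathcal O(n^{-1/2})$, uniformly over $\mathcal P(\Delta)$.

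Conversely, suppose that the worst-case risk is $\mathcal O(n^{-1/2})$. By Theorem 4.2, so is $\psi(r,\Delta)$. If $r\le\Delta^{-7/3}$, then $\psi\ge r^{-2/7}\ge n^{-2/7}$, which is impossible for large $n$. Hence $\psi=r^{-1}\Delta^{-5/3}$ for large $n$, and $r=\Omega(\sqrt n\,\Delta^{-5/3})$.

Taking $r=n$ gives the last statement. $\square$
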